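\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\dist}{d_{\rm TBR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Alt}{\operatorname{Alt}}

\begin{document}

\title{Indistinguishable Jukes-Cantor Mixtures with No Split in Common}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what a Jukes-Cantor mixture determines about its trees when the parameters are not assumed generic. Trees are binary and branch lengths are positive and finite. For every $n\geq 102$ we show that there are two mixtures on $n$ leaves, with at most $4^{100}$ classes each, that have the same distribution but no nontrivial split in common. On the other hand, if two $r$-class mixtures have the same distribution, then every tree of one is within $10^4\ln r$ tree bisection and reconnection moves of a tree of the other. Explicit examples on sufficiently many leaves show that the order $\ln r$ is optimal. The smallest of them shows that the identifiability theorem of Long and Sullivant for $3$-class mixtures does not extend from generic parameters to all parameters.
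\end{abstract}

\section{Introduction}

A phylogenetic mixture model divides the sites of an alignment into classes, each with its own tree and branch lengths. The trees can be inferred only to the extent that the distribution of site patterns determines them. Most theorems on this question establish \emph{generic identifiability}: the trees are determined unless the parameters lie in an exceptional set of measure zero. Such a theorem leaves open how wrong the trees can be on that set.

For the Jukes-Cantor model, generic identifiability was proved for two classes in \cite{APRS}, and for three classes on at least six leaves by Long and Sullivant \cite{LS}. Exponentially many classes can be allowed if the trees share suitable structure \cite{KS,RS}, and a dimension count gives an exponential limit on their number \cite{CFK}. Less is known without genericity. Under the two-state symmetric model, a mixture on one tree can mimic another tree \cite{MMS,MS}. The Jukes-Cantor model behaves better. \v{S}tefankovi\v{c} and Vigoda \cite{SV} showed that a mixture on one tree never agrees with a mixture on another, and Allman, Rhodes, and Sullivant \cite{ARS} showed that a mixture which mimics an unmixed binary tree must use that tree. These are the results closest to ours. In both, at least one side is confined to a single tree.

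Our goal is to find how far the theorem of \cite{LS} can be extended to arbitrary parameters and arbitrarily many classes. Throughout, the trees of a mixture are binary, its weights are positive, and its branch lengths are positive and finite. One might hope that the distribution determines at least some splits of the trees. Our main example shows that it need not determine any, even for a number of classes that does not grow with the number of leaves.

\begin{thm}\label{Splits}
For every $n\geq102$ there are two Jukes-Cantor mixtures on $n$ leaves, each with at most $4^{100}$ classes, that have the same distribution and such that no nontrivial split belongs both to a tree of the first and to a tree of the second.
\end{thm}

In particular, the error cannot be bounded in terms of the number of classes if it is measured by Robinson-Foulds distance or by nearest neighbor interchanges. It can be bounded in the tree bisection and reconnection distance $\dist$, and we find its order of growth.

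\begin{thm}\label{Upper}
Suppose a Jukes-Cantor mixture has the same distribution as a Jukes-Cantor mixture whose classes use only the trees $T_1,\ldots,T_r$. Then every tree $S$ of the first mixture satisfies
$$\min_{1\leq j\leq r}\dist(S,T_j)\leq 10^4\ln r.$$
\end{thm}

\begin{thm}\label{Lower}
For $k\geq1$ and $n\geq4k+1$ there are two $3^k$-class Jukes-Cantor mixtures on $n$ leaves, with equal weights, that have the same distribution and such that $\dist(S,T)\geq k$ for every tree $S$ of the first and every tree $T$ of the second.
\end{thm}

Thus the worst error for $r$ classes, over all numbers of leaves, is $\Theta(\log r)$ moves. The case $k=1$ shows that for every $n\geq5$, two $3$-class mixtures with no tree in common can be indistinguishable, so genericity is essential in \cite{LS}. The case $r=1$ of Theorem \ref{Upper} recovers the result of \cite{SV}. We have not optimized the constants, and for $r\geq2$ Theorem \ref{Upper} is informative only on large trees. We do not know the least number of classes for which Theorem \ref{Splits} holds.

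In Section \ref{Preliminaries} we express Jukes-Cantor distributions in terms of partitions of the leaves, and explain how an identity between distributions on paths gives one on trees. In Section \ref{ThreeTrees} we find such an identity on five leaves and deduce Theorem \ref{Lower}.

In Section \ref{Disjoint} we use relations among symmetric polynomials to rewrite a partition as a linear combination of partitions whose blocks can be laid out in two very different orders. A convexity argument then gives Theorem \ref{Splits}.

In Section \ref{Invariants} we use nonnegative linear invariants to reduce Theorem \ref{Upper} to a question about random matchings of the leaves. Finally, in Section \ref{Forests}, we answer that question using agreement forests. None of the proofs requires a computer.

\section{Preliminaries}\label{Preliminaries}

Our trees are unrooted and binary, with leaves labelled by a set $X$ of size $n$. Deleting an edge partitions $X$ into a \emph{split}, which is \emph{nontrivial} if both sides have at least two elements. We write $p_T(x)$ for the neighbor of the leaf $x$ in $T$. A \emph{cherry} is a pair of leaves with the same neighbor. For $B\subseteq X$, the tree $T_{|B}$ is the subtree spanned by $B$, with its vertices of degree two suppressed.

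A tree bisection and reconnection move deletes an edge and rejoins the two pieces by a new edge at arbitrary positions. The least number of moves taking $S$ to $T$ is $\dist(S,T)$. An \emph{agreement forest} for $S$ and $T$ is a partition of $X$ such that $S_{|B}=T_{|B}$ for every block $B$, and the blocks span pairwise vertex-disjoint subtrees in each of $S$ and $T$.

\begin{lemma}\label{MAF}\cite{AS}
The least number of blocks in an agreement forest for $S$ and $T$ is $\dist(S,T)+1$.
\end{lemma}

Number the four states $\Omega=\{1,2,3,4\}$. In the Jukes-Cantor model the root distribution is uniform, and an edge $e$ with parameter $a_e\in[0,1]$ has the transition matrix
$$A^e=a_eI+\tfrac14(1-a_e)J,$$
where $J$ is the all-ones matrix. Positive finite branch lengths correspond to $0<a_e<1$. Suppressing a vertex of degree two multiplies the parameters of its edges. We write $P_{T,a}$ for the distribution at the leaves, viewed as a function on $\Omega^X$.

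\begin{defn}
An \emph{$r$-class Jukes-Cantor mixture} is a convex combination of $r$ distributions $P_{T,a}$, with positive weights and with all edge parameters in $(0,1)$. The trees need not be distinct.
\end{defn}

For nonempty $B\subseteq X$ and $x\in\Omega^X$, let $\delta_B(x)$ be $1$ if $x$ is constant on $B$ and $0$ otherwise. For a partition $\pi$ of $X$, let
$$v_\pi=\prod_{B\in\pi}\tfrac14\delta_B .$$
This is the distribution that gives the blocks independent uniform states. Expanding each $A^e$ into its two terms gives the random cluster description of the model.

\begin{lemma}\label{Cluster}\cite[Proposition 5]{CS}
Retain each edge $e$ of $T$ independently with probability $a_e$, and partition $X$ according to the resulting components. Then $P_{T,a}=\sum_\pi\Pr(\pi)v_\pi$.
\end{lemma}

Our examples are easiest to describe on paths. Given an order $\omega=(\omega_1,\ldots,\omega_n)$ of $X$ and $a\in[0,1]^{n-1}$, the \emph{path distribution} is
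$$Q_{\omega,a}(x)=\frac14\prod_{i=1}^{n-1}A^i(x_{\omega_i},x_{\omega_{i+1}}),$$
where $A^i$ has parameter $a_i$. The expansion in Lemma \ref{Cluster} holds for paths too. Let $C(\omega)$ be the caterpillar tree whose nontrivial splits separate $\{\omega_1,\ldots,\omega_i\}$ from its complement for $2\leq i\leq n-2$.

\begin{lemma}\label{Paths}
For $n\geq4$ there is a linear map that sends every $Q_{\omega,a}$ with $a\in(0,1)^{n-1}$ to a Jukes-Cantor distribution on $C(\omega)$ with all edge parameters in $(0,1)$.
\end{lemma}

\begin{proof}
Apply the transition matrix with parameter $1/2$ in each coordinate. This attaches a pendant edge to each vertex of the path and moves the label to the new leaf. Suppressing the two ends of the path gives $C(\omega)$.
\end{proof}

\section{Indistinguishable 3-Tree Mixtures}\label{ThreeTrees}

In \cite[Section 6.1]{LS} it is found that some pairs of distinct triplets of $5$-leaf trees have the same linear invariants. We show that two triplets with no tree in common can even produce the same distribution.

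\begin{lemma}\label{Five}
For $\sigma\in\mathfrak S_3$, let $Q_\sigma$ be the path distribution with order $\omega_\sigma=(\sigma(1),4,\sigma(2),5,\sigma(3))$ and parameters $(\frac12,\frac13,\frac13,\frac12)$. Then $\sum_\sigma\sgn(\sigma)Q_\sigma=0$.
\end{lemma}

\begin{proof}
Let $\Alt$ denote the signed sum over all permutations of the labels $1,2,3$. We must show $\Alt(Q_{\rm id})=0$. Expand $Q_{\rm id}$ over the partitions of $(1,4,2,5,3)$ into intervals. If two of $1,2,3$ lie in the same block of $\pi$, or two of them are singleton blocks, then a transposition fixes $\pi$ and $\Alt(v_\pi)=0$. The only other partitions into intervals are
$$14|2|53,\qquad 1|42|53,\qquad 14|25|3,$$
with probabilities $\frac19$, $\frac1{18}$, and $\frac1{18}$. The second and third are obtained from the first by the transpositions $(1\,2)$ and $(2\,3)$. Hence
$$\Alt(Q_{\rm id})=\left(\tfrac19-\tfrac1{18}-\tfrac1{18}\right)\Alt(v_{14|2|53})=0.\qedhere$$
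\end{proof}

\begin{ex}\label{FiveEx}
The six caterpillars $C(\omega_\sigma)$ have the cherries $\{\sigma(1),4\}$ and $\{5,\sigma(3)\}$, so they are distinct. Give the internal edges parameter $1/3$, the pendant edges at $\sigma(1)$ and $\sigma(3)$ parameter $1/4$, and the other pendant edges parameter $1/2$. Call the resulting distribution $P_\sigma$. It is the image of $Q_\sigma$ under the map of Lemma \ref{Paths}. Therefore the uniform mixtures on the caterpillars with orders
$$14253,\ 24351,\ 34152\qquad\text{and}\qquad 14352,\ 24153,\ 34251$$
have the same distribution.
\end{ex}

To prove Theorem \ref{Lower} we attach several copies of this example to a fixed tree. Attaching subtrees to a small example is the fusion construction of \cite{ARS}. Varying many small subtrees at once is the idea behind Humphries' lower bound on the disentangling number \cite{Humphries,Sullivant}.

\begin{proof}[Proof of Theorem \ref{Lower}]
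Fix a tree $T_0$ with $n-3k\geq k+1$ leaves, and parameters in $(0,1)$ giving a distribution $P_0$. Choose $k$ of its leaves. Given $\sigma_1,\ldots,\sigma_k\in\mathfrak S_3$, identify the $i$-th chosen leaf with leaf $5$ of a copy of $C(\omega_{\sigma_i})$, and suppress that vertex. Let $Y_i$ be the set of the other four leaves of this copy, labelled independently of $\sigma_i$. The resulting tree has $n$ leaves and distribution
$$\sum_{s\in\Omega^k}P_0(s,x_{Y_0})\prod_{i=1}^k4P_{\sigma_i}(x_{Y_i},s_i),$$
where $Y_0\neq\emptyset$ is the set of unchosen leaves of $T_0$. This is linear in each $P_{\sigma_i}$. By Example \ref{FiveEx}, its average over the $3^k$ choices with all $\sigma_i$ even equals its average over the $3^k$ choices with all $\sigma_i$ odd.

Take a tree from each mixture and an agreement forest for the two. For $i\geq1$, one edge separates $Y_i$ from its complement, so at most one block meets both. If no block were contained in $Y_i$, then a single block would contain $Y_i$ and another leaf. This is impossible, since on these five leaves the trees restrict to $C(\omega_\sigma)$ and $C(\omega_\tau)$ with $\sigma$ even and $\tau$ odd. So each of $Y_1,\ldots,Y_k$ contains a block, and a further block meets $Y_0$. Lemma \ref{MAF} gives a distance of at least $k$.
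\end{proof}

\section{Mixtures with Disjoint Splits}\label{Disjoint}

The two mixtures in Example \ref{FiveEx} have the same six nontrivial splits. To change many splits with few classes, we use the fact that there are only four states. The following example shows the effect in its simplest form.

\begin{ex}
Let $n\geq9$, and take any parameters in $(0,1)$ on $C(1,\ldots,n)$. Choose positions $1=i_1<\cdots<i_5=n$ with consecutive gaps at least $\lfloor(n-1)/4\rfloor$, and permute the labels in these positions. In every site pattern two of the five leaves have the same state, so the signed sum of the $120$ distributions is zero. The even and the odd permutations thus give two $60$-class mixtures with the same distribution.

For some $j\leq4$, two given distinct permutations put different sets of labels in the positions $i_1,\ldots,i_j$. Their initial segments of length $i$ then differ whenever $i_j\leq i<i_{j+1}$. The initial side of a nontrivial split is always the one containing leaf $2$. Hence every tree of one mixture differs from every tree of the other in at least $\lfloor(n-5)/4\rfloor$ splits.
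\end{ex}

Removing all common splits, including the cherries, requires more. The next lemma says that any seven leaves can be made to contain a whole block. Its proof polarizes the classical relations in the coinvariant algebra of the symmetric group \cite[Chapter 7, \S1]{CLO}.

\begin{lemma}\label{Seven}
Let $Y\subseteq X$ with $|Y|=7$. For every partition $\pi$ of $X$, the vector $v_\pi$ is a linear combination of vectors $v_\rho$ such that $\rho$ has a block contained in $Y$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the span of the functions $\delta_Bf$ on $\Omega^X$, where $\emptyset\neq B\subseteq Y$ and $f$ does not depend on the coordinates in $B$. We first show that $\mathcal I$ contains every function.

Fix $s\in\Omega$, put $t=5-s$, and consider the power series identity
$$\prod_{i\leq s}(1-z_i)^{-1}\prod_{i\leq4}(1-z_i)=\prod_{s<i\leq4}(1-z_i).$$
The right side has degree $t-1$. Taking terms of degree $t$ shows that $h_t(z_1,\ldots,z_s)$, the sum of all monomials of degree $t$ in $z_1,\ldots,z_s$, lies in the ideal generated by the elementary symmetric polynomials in $z_1,\ldots,z_4$. By Newton's identities,
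\begin{equation}\label{Newton}
h_t(z_1,\ldots,z_s)=\sum_{k=1}^t(z_1^k+\cdots+z_4^k)\,q_k
\end{equation}
for some homogeneous polynomials $q_k$ of degree $t-k$.

For $K\subseteq Y$ and $x\in\Omega^X$, write $\partial^x_K=\prod_{i\in K}\partial/\partial z_{x_i}$. When $|K|=t$, the number $\phi_K(x)=\partial^x_Kh_t(z_1,\ldots,z_s)$ is positive if $x_i\leq s$ for all $i\in K$, and zero otherwise. Applying the product rule to (\ref{Newton}) gives
$$\phi_K(x)=\sum_{\emptyset\neq B\subseteq K}|B|!\;\delta_B(x)\;\partial^x_{K\setminus B}\,q_{|B|}.$$
Hence $\phi_Kf\in\mathcal I$ whenever $f$ does not depend on the coordinates in $K$.

Now let $y\in\Omega^X$. Since $7>3+2+1+0$, some state $s$ occurs at least $5-s$ times on $Y$. Let $K\subseteq Y$ consist of $5-s$ of these positions, and let $f$ be the indicator of agreeing with $y$ outside $K$. Then $\phi_Kf$ is a positive multiple of the indicator of $y$, plus multiples of indicators of patterns with smaller coordinate sum. By induction on this sum, the indicator of every pattern lies in $\mathcal I$.

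Write $v_\pi$ as a sum of terms $\delta_Bf$, and average over all permutations of the four states. This fixes $v_\pi$ and $\delta_B$, so we may assume that each $f$ is invariant. An invariant function on $\Omega^{X\setminus B}$ depends only on which coordinates are equal, so it is a polynomial in the $\delta_{\{i,j\}}$ with $i,j\notin B$. Every product of these is a multiple of $v_{\rho'}$ for a partition $\rho'$ of $X\setminus B$. Adding the block $B$ to $\rho'$ completes the proof.
\end{proof}

Let $Y_1,\ldots,Y_4$ be disjoint sets of $25$ leaves, let $L$ and $R$ be two more leaves, and let $X_0$ be the set of all $102$. Let $\mathcal W$ be the span of the $v_\pi$ for the partitions $\pi$ of $X_0$ in which $L$ and $R$ lie in different blocks.

\begin{defn}
For a partition $\pi$ of $X_0$, let $Z_i(\pi)$ be the union of the blocks contained in $Y_i$. We call $\pi$ \emph{sorted} if $L$ and $R$ lie in different blocks and $|Z_i(\pi)|\geq13$ for all $i$.
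\end{defn}

\begin{lemma}\label{Span}
The vectors $v_\pi$ with $\pi$ sorted span $\mathcal W$.
\end{lemma}

\begin{proof}
Let $X'\subseteq X_0$. We claim that for any partition $\pi'$ of $X'$, the vector $v_{\pi'}$ is a linear combination of vectors $v_\rho$ such that, for every $i$, at most six elements of $Y_i$ lie in blocks of $\rho$ not contained in $Y_i$. This is immediate if $|X'\cap Y_i|\leq6$ for all $i$. Otherwise apply Lemma \ref{Seven} to seven elements of some $X'\cap Y_i$. In each resulting term, set aside a block contained in $Y_i$ and use induction on $|X'|$.

If $\pi$ separates $L$ from $R$, then $v_\pi=v_{\pi'}v_{\pi''}$, where $\pi'$ consists of the block of $L$ and $\pi''$ of the other blocks. Apply the claim to both factors. In each term of the product, $L$ and $R$ remain in different blocks and $|Z_i|\geq25-12$.
\end{proof}

For each sorted $\pi$ we fix two orders of $X_0$. In both, every block of $\pi$ is an interval and $L$ is immediately followed by $R$. They have the forms
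\begin{align*}
\text{red:}\quad&Z_1,\ Z_2,\ \ldots,\ L,\ R,\ \ldots,\ Z_3,\ Z_4,\\
\text{blue:}\quad&Z_2,\ Z_4,\ \ldots,\ L,\ R,\ \ldots,\ Z_1,\ Z_3,
\end{align*}
where $Z_i=Z_i(\pi)$ and the dots stand for the remaining elements. Such orders exist because $L$ and $R$ lie in different blocks, neither of which meets any $Z_i$. We \emph{extend} these orders to $n$ leaves by inserting a fixed list of $n-102$ new leaves between $L$ and $R$.

\begin{lemma}\label{RedBlue}
If $\omega$ is an extended red order and $\omega'$ is an extended blue order, then $C(\omega)$ and $C(\omega')$ have no nontrivial split in common.
\end{lemma}

\begin{proof}
Let the orders come from the sorted partitions $\pi$ and $\pi'$. Since $13+13>25$, we can choose $y_i\in Z_i(\pi)\cap Z_i(\pi')$ for each $i$. Suppose a common nontrivial split has some $y_i$ on each side. The orders $\omega$ and $\omega'$ show, respectively, that the split it induces on the indices occurs in each of the lists
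$$1|234,\ \ 12|34,\ \ 123|4\qquad\text{and}\qquad 2|134,\ \ 24|13,\ \ 124|3.$$
But these lists have no split in common. So one side contains no $y_i$. The order $\omega$ shows that this side is contained in $Y_1$ or $Y_4$, while $\omega'$ shows that it is contained in $Y_2$ or $Y_3$. This is a contradiction.
\end{proof}

It remains to pass from linear combinations to mixtures with positive weights and branch lengths. Convexity is used for related purposes in \cite{MMS,SV}.

\begin{proof}[Proof of Theorem \ref{Splits}]
Let $\mathcal H$ be the affine space of functions in $\mathcal W$ whose values sum to one. Let $Q$ be the average of the $v_\pi$ over all sorted $\pi$. By Lemma \ref{Span} these vectors affinely span $\mathcal H$, so $Q$ is an interior point of their convex hull in $\mathcal H$.

Call a path distribution on $X_0$ \emph{red} if its order is red, the edge $LR$ has parameter $0$, and every other parameter lies in $(0,1)$. Red distributions lie in $\mathcal H$, because the edge $LR$ is never retained. Let $\mathcal C$ be their convex hull. Each sorted $v_\pi$ is a limit of red distributions: use the red order of $\pi$, and let the parameters tend to $1$ within blocks and to $0$ between blocks. Thus $Q$ is an interior point of $\overline{\mathcal C}$ in $\mathcal H$. In finite dimensions a convex set contains the interior of its closure, so $Q\in\mathcal C$.

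By Carath\'eodory's theorem, $Q$ is a convex combination of at most $\dim\mathcal W$ red distributions. Functions in $\mathcal W$ are invariant under permuting the states, so counting orbits gives
$$\dim\mathcal W\leq\tfrac1{24}\left(4^{102}+6\cdot2^{102}+8\right)<4^{100}.$$
The same argument writes $Q$ as a convex combination of fewer than $4^{100}$ blue distributions, defined analogously.

Let $Q'$ be the path distribution that runs from $L$ through the $n-102$ new leaves to $R$, with all parameters $1/2$. The transition matrix with parameter $0$ has all entries $1/4$. Multiplication by $16Q'$ therefore turns each red or blue distribution into a path distribution on the extended order, with all parameters in $(0,1)$. Apply this linear map, followed by that of Lemma \ref{Paths}, to both expressions for $Q$. We obtain two Jukes-Cantor mixtures with the same distribution, and Lemma \ref{RedBlue} shows that they share no nontrivial split.
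\end{proof}

The weights and branch lengths in this construction come from a finite set that is independent of $n$. In particular, the examples do not degenerate as the trees grow.

\section{Linear Invariants}\label{Invariants}

We now turn to Theorem \ref{Upper}. Let $U\subseteq X$ have even size. Call an edge of $T$ \emph{odd} if each side of its split contains an odd number of elements of $U$. An internal vertex meets zero or two odd edges, and a leaf meets an odd edge exactly when it lies in $U$. The odd edges therefore form vertex-disjoint paths that pair up the elements of $U$. Conversely, any system of vertex-disjoint paths whose set of endpoints is $U$ consists of exactly the odd edges. We write $M_T(U)$ for the resulting perfect matching of $U$.

Let $\gamma=(1,-1,0,0)$ and $\eta=(0,0,1,-1)$, viewed as functions on $\Omega$. For $G\subseteq U$, define the linear form
$$\lambda_{U,G}(P)=\sum_{x\in\Omega^X}P(x)\prod_{i\in G}\gamma(x_i)\prod_{i\in U\setminus G}\eta(x_i).$$
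These forms are many-leaf versions of Lake's invariants \cite{Lake}; compare \cite{CS} and the linear tests of \cite{SV}.

\begin{lemma}\label{Lake}
Let $0<a_e<1$ for all $e$. Then $\lambda_{U,G}(P_{T,a})\geq0$, and the inequality is strict if and only if $G$ is a union of pairs of $M_T(U)$.
\end{lemma}

\begin{proof}
The number $\lambda_{U,G}(v_\pi)$ is a product over the blocks $B$ of $\pi$. The factor is $1$ if $B\cap U$ is empty. It is $1/2$ if $B\cap U$ is nonempty, has even size, and is contained in $G$ or in $U\setminus G$. Otherwise it is $0$. Nonnegativity now follows from Lemma \ref{Cluster}.

If $G$ is a union of pairs of $M_T(U)$, then retaining exactly the odd edges gives a positive term. Conversely, suppose some set of retained edges gives a positive term, with partition $\pi$. For each block $B$, the paths of $M_T(B\cap U)$ lie in the subtree spanned by $B$, and these subtrees are disjoint. Together these paths must be those of $M_T(U)$. Every pair of $M_T(U)$ thus lies in a block, and hence in $G$ or in $U\setminus G$.
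\end{proof}

\begin{defn}
For trees $S$ and $T$ on $X$, let
$$\Delta(U)=|M_S(U)\setminus M_T(U)|=|M_T(U)\setminus M_S(U)|,\qquad \Phi(S,T)=\mathbb E\left[2^{-\Delta(U)/2}\right],$$
where $U$ is chosen uniformly from the $2^{n-1}$ subsets of $X$ of even size.
\end{defn}

\begin{lemma}\label{Cover}
Under the hypotheses of Theorem \ref{Upper}, $\Phi(S,T_j)\geq1/r$ for some $j$.
\end{lemma}

\begin{proof}
Let $P$ be the common distribution. Choose $U$ uniformly, and form $G$ by including each pair of $M_S(U)$ independently with probability $1/2$. By Lemma \ref{Lake}, the first mixture gives $\lambda_{U,G}(P)>0$ for every outcome. The second mixture then shows that $G$ is a union of pairs of $M_{T_j}(U)$ for some $j$. So there is a fixed $j$ for which this event has probability at least $1/r$.

Given $U$, the event says that $G$ is a union of components of the graph $M_S(U)\cup M_{T_j}(U)$. A component containing $m$ pairs of $M_S(U)$ contributes a factor $2^{1-m}$ to its probability. Either $m=1$ and the pair is common to both matchings, or $m\geq2$ and $2^{1-m}\leq2^{-m/2}$. The conditional probability is therefore at most $2^{-\Delta(U)/2}$.
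\end{proof}

\section{Agreement Forests}\label{Forests}

Our goal in this section is to show that $\Phi(S,T)$ decays exponentially in $\dist(S,T)$. We first bound the distance by counting local differences between the trees, following the pattern of the subtree and chain reductions of \cite{AS}. We then show that these differences give independent chances for the matchings to disagree. A related comparison between $\dist$ and disjoint conflicting quartets appears in \cite{Deen}.

\begin{lemma}\label{Cherry}
Suppose $n\geq4$ and $\{x,y\}$ is a cherry of both $S$ and $T$. Let $S'$ and $T'$ be their restrictions to $X\setminus\{y\}$. Then $\Phi(S,T)=\Phi(S',T')$ and $\dist(S,T)\leq\dist(S',T')$.
\end{lemma}

\begin{proof}
Let $U'=U$ if $y\notin U$, and let $U'$ be the symmetric difference of $U$ and $\{x,y\}$ otherwise. Then $U'$ is a uniform even subset of $X\setminus\{y\}$. The matchings of $U$ arise from those of $U'$ by doing nothing, by renaming $x$ as $y$ in both, or by adding the pair $\{x,y\}$ to both. None of these changes $\Delta$. For the inequality, add $y$ to the block of $x$ in an agreement forest for $S'$ and $T'$.
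\end{proof}

Assume $n\geq4$, and let $c_S$ be the number of cherries of $S$. A \emph{link} of $S$ is a pair of leaves $\{x,y\}$, neither in a cherry, such that $p_S(x)$ and $p_S(y)$ are adjacent. Each leaf lies in at most two links. Let $\beta$ be the number of links of $S$ that are not links of $T$ but have an element lying in two links of $T$.

\begin{lemma}\label{Count}
$\dist(S,T)\leq\beta+4c_S+6c_T$.
\end{lemma}

\begin{proof}
The internal vertices of $S$ form a tree with $c_S$ vertices of degree one. Suppressing its vertices of degree two leaves $2c_S-3$ edges. The links therefore arrange the $n-2c_S$ leaves outside cherries into at most $2c_S-3$ paths. It follows that $S$ has at least $n-4c_S+3$ links. Applied to $T$, the same count shows that at most $2c_T+2(2c_T-3)=6c_T-6$ leaves lie in fewer than two links of $T$. The links of $S$ form a forest, so at most $6c_T-6$ of them have both elements among these leaves. If $\ell$ is the number of common links, then
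$$n-4c_S+3\leq\ell+\beta+6c_T-6.$$

The graph on $X$ formed by the common links has $n-\ell$ components, each a path or a single leaf. In either tree, a component with at least two leaves spans just those leaves and their neighbors, and it induces the same caterpillar in both. The components thus form an agreement forest, and $\dist(S,T)\leq n-\ell-1$ by Lemma \ref{MAF}. Combining the two inequalities proves the lemma.
\end{proof}

\begin{defn}
A \emph{witness} in $S$ consists of a set $W$ of leaves containing no cherry of $S$, an internal edge $f$ incident with $p_S(x)$ for some $x\in W$, and a prescribed parity for $f$. It \emph{occurs} if $W\subseteq U$ and $f$ has the prescribed parity.
\end{defn}

\begin{lemma}\label{Witness}
Suppose we are given $m$ witnesses in $S$, each with $|W|=w$, such that every leaf belongs to at most $\mu$ of them. Suppose also that for every $U$, at most $\Delta(U)$ of them occur. Then
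$$m\leq\mu(w+1)2^{w+5}\ln\frac1{\Phi(S,T)}.$$
\end{lemma}

\begin{proof}
Root $S$ by subdividing an internal edge, and let both halves inherit its parity. Direct all edges away from the root. Each of the $n-1$ vertices other than the leaves has two outgoing edges. If we select one of them at each such vertex, then the selected parities determine all the others, working down from the root, and so determine $U$. There are $2^{n-1}$ choices of $U$, so this correspondence is a bijection. Hence edges with distinct tails have independent, uniformly distributed parities.

Consider one witness. If its edge $f$ was subdivided, use the half entering $p_S(x)$, where $x$ is the leaf in the definition. The pendant edges at $W$ have distinct tails, since $W$ contains no cherry. Suppose $f$ has tail $p_S(y)$ for some $y\in W$. When $y\in U$, the parity of $f$ is opposite to that of the edge entering $p_S(y)$. We may therefore replace $f$ by that edge and reverse the prescribed parity, without changing the event. Repeat this as long as possible. At the end, the witness prescribes the parities of $w+1$ edges with distinct tails, and each tail is the parent or grandparent of a leaf in $W$.

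A vertex has at most four leaves among its children and grandchildren, so it is a tail for at most $4\mu$ witnesses. We can thus greedily choose $k\geq m/(4\mu(w+1))$ witnesses whose sets of tails are pairwise disjoint. They occur independently, each with probability $2^{-w-1}$, and the number that occur is at most $\Delta(U)$. Since $1-2^{-1/2}>1/4$,
$$\Phi(S,T)\leq\left(1-(1-2^{-1/2})2^{-w-1}\right)^k\leq\exp\left(-k2^{-w-3}\right).\qedhere$$
\end{proof}

\begin{thm}\label{Decay}
For all trees $S$ and $T$ on $X$, $\dist(S,T)\leq10^4\ln(1/\Phi(S,T))$.
\end{thm}

\begin{proof}
There is nothing to prove for $n\leq3$. By Lemma \ref{Cherry} and induction on $n$, we may assume that $n\geq4$ and that $S$ and $T$ have no common cherry. Put $\Lambda=\ln(1/\Phi(S,T))$. We bound the terms in Lemma \ref{Count} using two families of witnesses.

\medskip
\noindent\emph{Case 1:} Cherries.
\medskip

For each cherry $\{x,y\}$ of $T$, let $W=\{x,y\}$ and let $f$ be the second edge on the path from $x$ to $y$ in $S$. This edge is internal, because $W$ is not a cherry of $S$. Prescribe that $f$ be even. If the witness occurs, then $\{x,y\}\in M_T(U)\setminus M_S(U)$. Different witnesses give different pairs, so Lemma \ref{Witness} applies with $w=2$ and $\mu=1$. Hence $c_T\leq384\Lambda$. Since $\Phi$ is symmetric, $c_S\leq384\Lambda$ as well.

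\medskip
\noindent\emph{Case 2:} Links.
\medskip

Let $\{x,y\}$ be a link counted by $\beta$, where $x$ lies in two links $\{x,z\}$ and $\{x,z'\}$ of $T$. Then $y\notin\{z,z'\}$. The path from $x$ to $y$ in $T$ passes through $p_T(z)$ or $p_T(z')$, say $p_T(z)$. Let $W=\{x,y,z\}$. This set contains no cherry of $S$, since neither $x$ nor $y$ lies in one. Let $f$ be the edge joining $p_S(x)$ to $p_S(y)$, and prescribe that it be odd.

If the witness occurs, then all three edges between $x$ and $y$ in $S$ are odd, so $\{x,y\}\in M_S(U)$. In $T$, the vertex $p_T(z)$ lies on the path of odd edges ending at $z$, so $\{x,y\}\notin M_T(U)$. Again, different witnesses give different pairs.

A leaf belongs to at most two of these witnesses as an element of the link of $S$. It belongs to at most four in the role of $z$, since there are then at most two choices for $x$, and two for $y$ given $x$. Lemma \ref{Witness}, with $w=3$ and $\mu=6$, gives $\beta\leq6144\Lambda$.

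\medskip
By Lemma \ref{Count}, $\dist(S,T)\leq(6144+10\cdot384)\Lambda\leq10^4\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Upper}]
Lemma \ref{Cover} gives a $j$ with $\Phi(S,T_j)\geq1/r$. By Theorem \ref{Decay}, $\dist(S,T_j)\leq10^4\ln r$.
\end{proof}

\end{document}
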